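# Explicit Reduction of Pseudocontractions to Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a pseudocontractive self-mapping, with a known Lipschitz bound, of a closed convex subset $C$ of a real Hilbert space. We give an explicit procedure with memory that receives points one at a time and answers the $n$th after $O(\log n)$ evaluations of $T$ and projections onto $C$. All its answers are exact values of one nonexpansive mapping $S$. This mapping depends on the points received, but it always has the same fixed points as $T$ and a comparable residual on $C$. Hence every deterministic algorithm that uses values of a nonexpansive mapping becomes an explicit algorithm for Lipschitz pseudocontractions, and keeps its convergence theorems. For deterministic procedures whose answers have extragradient form with a fixed step, the total cost $n\log n$ is optimal, already in $\mathbb R^4$. If $T$ is only continuous and bounded on bounded sets, finitely many evaluations per point still give a nonexpansive $S$ with the same fixed points.

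*Mathematics Subject Classification*: 47H05, 47H09, 47J25, 65Y20.

*Key words and phrases*: Pseudocontraction, Nonexpansive mapping, Explicit algorithm, Resolvent, Minimum-norm fixed point, Oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Most iterative methods for finding a fixed point of $T:C\to C$ were designed for nonexpansive $T$. The prototype is Mann's algorithm [1],

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n. \tag{1.1}$$

All these methods extend at once to strict pseudocontractions. As Browder and Petryshyn [2] observed, $\gamma I+(1-\gamma)T$ is then nonexpansive for $\gamma<1$ close to $1$. It has the same fixed points as $T$, and each of its values costs one evaluation of $T$.

Lipschitz pseudocontractions behave differently. Chidume and Mutangadura [3] showed that (1.1) can diverge for them. Yao, Colao, Marino and Xu [4] obtained the minimum-norm fixed point, when $0\in C$, from the implicit algorithm

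$$x_n=\beta_nx_{n-1}+(1-\alpha_n-\beta_n)Tx_n, \tag{1.2}$$

where $\alpha_n,\beta_n\to0$ and $\sum\alpha_n=\infty$. They also showed that its explicit counterpart

$$x_{n+1}=\beta_nx_n+(1-\alpha_n-\beta_n)Tx_n \tag{1.3}$$

can diverge under the same conditions. Their two convergence proofs both pass to a nonexpansive mapping. The explicit result uses the average above and is confined to strict pseudocontractions. The implicit result uses the resolvent $(2I-T)^{-1}$, each value of which is the solution of an equation. This raises the question whether Lipschitz pseudocontractions can be reduced to nonexpansive mappings *explicitly*.

In the absence of such a reduction, algorithms have been designed and analyzed one at a time. Examples are the methods of Ishikawa [5], Bruck [6], Korpelevich [7] and Tseng [8], and the anchored methods in [9, 10]. The extragradient step does not supply a reduction, since it need not be nonexpansive [11].

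The closest earlier work concerns inexact resolvents. Rockafellar [12] allowed summable errors, Solodov and Svaiter [13] allowed relative errors followed by an extragradient step, and Diakonikolas [14] implemented Halpern's iteration with logarithmically many inner steps. These results follow the errors through a particular outer algorithm. They do not directly cover algorithms that compute their parameters from earlier values of the mapping, such as [15, 16], or the many optimal methods in [17].

We show that an exact reduction exists if past answers are remembered. Our procedure answers the $n$th point with $O(\log n)$ evaluations of $T$. Its answers are exact values of a nonexpansive mapping $S$ with $Fix(S)=Fix(T)$, so the outer algorithm needs no error analysis. The cost does not depend on the dimension, the size of $C$, the Lipschitz constant, or how close the points are to one another. We then prove that the logarithm is necessary, even on average over the calls, for deterministic procedures whose answers have the same extragradient form as ours.

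Section 2 collects the tools. Section 3 presents the procedure and its consequences, including a convergent version of (1.3) that does not require $0\in C$. Section 4 proves the lower bound.

We use the following notation:

- $Fix(T)$ is the set of fixed points of $T$;
- $P_C$ is the metric projection onto $C$, and $N_C$ is the normal cone operator;
- $r_+=\max\{r,0\}$.

## 2. Preliminaries

A mapping $T:C\to C$ is a *pseudocontraction* if

$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\qquad x,y\in C,$$

that is, if $I-T$ is monotone. For a maximal monotone operator $A$, the resolvent $J=(I+A)^{-1}$ is defined on $H$, both $J$ and $I-J$ are nonexpansive, and $Fix(J)=A^{-1}0$; see [18]. The resolvent of $N_C$ is $P_C$.

**Lemma 2.1.** *Let $T:C\to C$ be a continuous pseudocontraction and let $\lambda>0$. Put*

$$F=\lambda(I-T),\qquad A=F+N_C,\qquad J=(I+A)^{-1}. \tag{2.1}$$

*Then $A$ is maximal monotone and $A^{-1}0=Fix(T)$. If $T$ is $L$-Lipschitz and $\lambda(1+L)\le\frac14$, then*

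$$\tfrac34\|x-Jx\|\le\|Fx\|\le\tfrac54\|x-Jx\|,\qquad x\in C. \tag{2.2}$$

*Proof.* The sum of $N_C$ and a continuous monotone mapping on $C$ is maximal monotone [19, Theorem 3]. If $0\in Ap$, then $Tp-p\in N_Cp$, and testing against $Tp\in C$ gives $Tp=p$. The converse is clear.

In the Lipschitz case, $p\mapsto(x+\lambda Tp)/(1+\lambda)$ is a contraction of $C$. Its fixed point satisfies $x-p=Fp$, so $p=Jx$. Now (2.2) follows from $\|Fx-Fp\|\le\frac14\|x-p\|$. ∎

**Lemma 2.2.** ([18], [20].)

1. *If $S:H\to H$ is nonexpansive, $x_n$ converges weakly to $x$, and $x_n-Sx_n\to0$, then $Sx=x$.*
2. *Let $a_n,e_n,\delta\ge0$ and $\gamma_n\in[0,1]$, with $\sum\gamma_n=\infty$ and $\sum e_n<\infty$. If $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta+e_n$ for large $n$, then $\limsup a_n\le\delta$.*

We shall need to approximate the fixed point of a contraction with an error that is small compared with its distance from a given finite set. That distance may be arbitrarily small, or zero, so Picard iteration alone gives no bound on the cost. The halving rule below is borrowed from ring separators in nearest neighbor search (cf. [21]).

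**Lemma 2.3.** *Let $\Psi:H\to H$ be $\frac12$-Lipschitz, let $W\subset H$ be nonempty with at most $n$ points, and let $0<\delta<1$. With at most*

$$3(\lfloor\log_2n\rfloor+1)+\lceil\log_2(6/\delta)\rceil$$

*evaluations of $\Psi$, one can find $g$ and $\Psi g$ such that*

$$\|g-\Psi g\|\le\delta\operatorname{dist}(\Psi g,W). \tag{2.3}$$

*Proof.* Let $w^*$ be the fixed point of $\Psi$. Start with $V=W$ and repeat the following stage while $V\ne\emptyset$.

Among the closed balls centered in $V$ that contain more than half of $V$, choose one of least radius, say $B(v,r)$. Compute

$$q=\Psi^3v,\qquad e=\tfrac17\|v-q\|.$$

Since $\|q-w^*\|\le\frac18(\|v-q\|+\|q-w^*\|)$, we have $\|q-w^*\|\le e$. If $e=0$, then $v=w^*$, and we stop with $g=v$. Otherwise replace $V$ by $V'=V\cap B(q,2e)$. Each discarded point is at distance greater than $e$ from $w^*$.

We claim that $|V'|\le|V|/2$. If not, then $r\le\operatorname{diam}V'\le4e$. Also $V'$ meets $B(v,r)$, since both contain more than half of $V$. Hence $7e=\|v-q\|\le r+2e\le6e$, which is impossible.

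Thus $V$ is empty after at most $\lfloor\log_2n\rfloor+1$ stages. Let $g_0$ be the point $q$ from a stage with the smallest $e$. Every point of $W$ has been discarded, so

$$\|g_0-w^*\|\le\rho:=\operatorname{dist}(w^*,W).$$

Put $g_j=\Psi^jg_0$ and $k=\lceil\log_2(6/\delta)\rceil$. Then

$$\|g_{k-1}-g_k\|\le3\cdot2^{-k}\rho\le\delta\rho/2,\qquad\operatorname{dist}(g_k,W)\ge\rho/2.$$

So $g=g_{k-1}$ satisfies (2.3). ∎

## 3. An Explicit Procedure and Its Consequences

Let $A$ be maximal monotone with resolvent $J$. Fix $0<\varepsilon\le\frac1{10}$ and put $\varepsilon_n=\varepsilon/(n(n+1))$. The procedure keeps a finite set $W_n\subset H$ and a mapping $E_n:H\to H$, starting from $W_0=\{0\}$ and $E_0=0$.

At the $n$th call it receives $x_n\in H$, which may depend on the earlier answers. It finds a pair $(p_n,w_n)$ such that

$$w_n\in Ap_n,\qquad\|d_n\|\le\varepsilon_n\rho_n, \tag{3.1}$$

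where

$$d_n=p_n+w_n-x_n-E_{n-1}(w_n),\qquad\rho_n=\operatorname{dist}(w_n,W_{n-1}).$$

It returns the answer

$$y_n=x_n-w_n \tag{3.2}$$

and updates its memory by

$$W_n=W_{n-1}\cup\{w_n\},\qquad E_n(w)=E_{n-1}(w)+\Big(1-\frac{\|w-w_n\|}{\rho_n}\Big)_+d_n. \tag{3.3}$$

If $\rho_n=0$, then $d_n=0$ and we set $E_n=E_{n-1}$.

**Remark 3.1.** With the memory frozen at $W=\{0\}$ and $E=0$, (3.1)–(3.2) is a relative-error extragradient step of the kind introduced in [13]. We make two changes. Past errors are interpolated as a function of the *residual* $w$, rather than of the point $x$. The new error is then measured against the distance to all past residuals.

The next lemma shows that a perturbation which is Lipschitz in the residual preserves both nonexpansiveness and the fixed point set.

**Lemma 3.2.** *Let $E:H\to H$ be $\varepsilon$-Lipschitz with $E(0)=0$. For each $x\in H$ there is a unique pair $(p,w)$ with*

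$$w\in Ap,\qquad p+w=x+E(w). \tag{3.4}$$

*The mapping $Sx=x-w$ satisfies, for all $x,x'\in H$,*

$$\|Sx-Sx'\|^2\le\|x-x'\|^2-(1-2\varepsilon)\|(I-S)x-(I-S)x'\|^2, \tag{3.5}$$

$$\|Sx-Jx\|\le\frac{\varepsilon}{1-\varepsilon}\|x-Jx\|. \tag{3.6}$$

*In particular, $S$ is nonexpansive and $Fix(S)=A^{-1}0$.*

*Proof.* System (3.4) is equivalent to $w=(I-J)(x+E(w))$ and $p=J(x+E(w))$. The first equation has a unique solution by Banach's principle.

Let $(p',w')$ correspond to $x'$. By monotonicity,

$$\begin{aligned}\langle w-w',x-x'\rangle&=\langle w-w',p-p'\rangle+\|w-w'\|^2-\langle w-w',E(w)-E(w')\rangle\\&\ge(1-\varepsilon)\|w-w'\|^2.\end{aligned}$$

Expanding $\|(x-x')-(w-w')\|^2$ gives (3.5). Next,

$$\|Sx-Jx\|=\|(I-J)(x+E(w))-(I-J)x\|\le\varepsilon\|w\|\le\varepsilon\big(\|x-Jx\|+\|Sx-Jx\|\big).$$

This is (3.6). Since $\varepsilon/(1-\varepsilon)<1$, it implies $Fix(S)=Fix(J)$. ∎

**Lemma 3.3.** *For every finite or infinite run of (3.1)–(3.3), there is a mapping $S$ as in Lemma 3.2 such that $y_n=Sx_n$ for all $n$.*

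*Proof.* The increment $E_n-E_{n-1}$ is $\varepsilon_n$-Lipschitz, vanishes on $W_{n-1}$, and equals $d_n$ at $w_n$. Since $0\in W_{n-1}$ and $\sum\varepsilon_n\le\varepsilon$, the mappings $E_n$ are $\varepsilon$-Lipschitz, vanish at $0$, and converge pointwise to a mapping $E$ with the same two properties. (For a finite run, $E$ is the last $E_n$.)

All later increments vanish at $w_n$. Hence

$$E(w_n)=E_n(w_n)=p_n+w_n-x_n.$$

So $(p_n,w_n)$ solves (3.4) for $x=x_n$, and $Sx_n=x_n-w_n=y_n$. ∎

It remains to meet (3.1) explicitly.

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T:C\to C$ be an $L$-Lipschitz pseudocontraction. Let $0<\lambda\le1/(4(1+L))$ and $0<\varepsilon\le\frac1{10}$, and define $A$ by (2.1). Then the $n$th call of (3.1)–(3.3) can be carried out with at most*

$$10\log_2n+2\log_2(1/\varepsilon)+14 \tag{3.7}$$

*evaluations of $T$ and as many projections onto $C$. For every run there is a mapping $S:H\to H$ such that:*

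1. *$y_n=Sx_n$ for all $n$;*
2. *$S$ satisfies (3.5) and (3.6), and so is nonexpansive;*
3. *$Fix(S)=Fix(T)$;*
4. *$\frac23\lambda\|x-Tx\|\le\|x-Sx\|\le\frac32\lambda\|x-Tx\|$ for all $x\in C$.*

*Assertions 3 and 4 also hold for the nonexpansive mapping $P_CS$, which maps $H$ into $C$.*

*Proof.* The mapping $F$ is $\frac14$-Lipschitz. Write $x=x_n$ and $E=E_{n-1}$. For $g\in H$ define

$$\begin{aligned}q&=x+E(g)-g,&a&=x+E(g)-F(P_Cq),\\p&=P_Ca,&\Psi g&=a-p+Fp.\end{aligned} \tag{3.8}$$

This is a step of Tseng's type [8]. It uses two evaluations of $T$ and two projections. Since $a-p\in N_Cp$, we have $\Psi g\in Ap$.

As a function of $g$, the point $a$ has Lipschitz constant at most $\varepsilon+(1+\varepsilon)/4\le\frac38$. The mapping $I-P_C+FP_C$ is $\frac54$-Lipschitz. Hence $\Psi$ is $\frac12$-Lipschitz.

Put $w=\Psi g$ and $f=Fp-F(P_Cq)$. Then

$$p+w=x+E(g)+f=q+g+f.$$

Because $p\in C$,

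$$\|f\|\le\tfrac14\|p-q\|\le\tfrac14\big(\|g-w\|+\|f\|\big),$$

so $\|f\|\le\frac13\|g-w\|$. Consequently,

$$\|p+w-x-E(w)\|=\|E(g)-E(w)+f\|\le\tfrac12\|g-\Psi g\|. \tag{3.9}$$

Apply Lemma 2.3 with $W=W_{n-1}$ and $\delta=2\varepsilon_n$. By (3.9), the resulting pair $(p,\Psi g)$ satisfies (3.1). Since $|W_{n-1}|\le n$ and $6/\delta\le6n^2/\varepsilon$, we use at most $5\log_2n+\log_2(1/\varepsilon)+7$ evaluations of $\Psi$. This proves (3.7).

Assertions 1–3 follow from Lemmas 2.1, 3.2 and 3.3. Since $Jx\in C$, (3.6) gives

$$\|P_CSx-Jx\|\le\|Sx-Jx\|\le\tfrac19\|x-Jx\|.$$

Thus both $\|x-Sx\|$ and $\|x-P_CSx\|$ lie between $\frac89\|x-Jx\|$ and $\frac{10}9\|x-Jx\|$. Together with (2.2), this proves the remaining assertions. ∎

**Remark 3.5.** The same construction treats inclusions $0\in Fp+Bp$, where $F:C\to H$ is monotone and $\frac14$-Lipschitz, and $B$ is maximal monotone with domain in $C$. Take $p=(I+B)^{-1}a$ in (3.8). The operator $F+B$ is maximal monotone, because $p\mapsto(I+B)^{-1}(x-Fp)$ is a contraction of $C$ for every $x$. The proofs of (3.7) and of assertions 1 and 2 are unchanged, and $Fix(S)=(F+B)^{-1}0$.

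Without a Lipschitz condition, each call can still be completed in finitely many steps.

**Theorem 3.6.** *Let $T:C\to C$ be a continuous pseudocontraction that is bounded on bounded sets. Let $\lambda>0$ and define $A$ by (2.1). Then each call of (3.1)–(3.3) can be carried out with finitely many evaluations of $T$ and projections onto $C$. Assertions 1–3 of Theorem 3.4 hold, and $Fix(P_CS)=Fix(T)$.*

*Proof.* Only finiteness needs proof. We first show that, for given $a\in H$, one can compute pairs $w\in Ap$ with $\|p+w-a\|$ arbitrarily small.

Put $Gq=q+Fq-a$ and $z=Ja$. Since $-Gz\in N_Cz$, we have $\langle Gq,q-z\rangle\ge\|q-z\|^2$ on $C$. From $q_1\in C$, define

$$q_{k+1}=P_C\Big(q_k-\frac{Gq_k}{km_k}\Big),\qquad m_k=\max\{1,\|Gq_k\|\}.$$

Then

$$\|q_{k+1}-z\|^2\le\Big(1-\frac2{km_k}\Big)\|q_k-z\|^2+\frac1{k^2}.$$

So $(q_k)$ is bounded, hence so is $(m_k)$, and $q_k\to z$ by Lemma 2.2. Set $p=P_C(a-Fq_k)$ and $w=a-Fq_k-p+Fp\in Ap$. As $k\to\infty$ we have $p\to z$, and therefore $p+w-a=Fp-Fq_k\to0$.

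Now write $x=x_n$ and $E=E_{n-1}$, and let $(p^*,w^*)$ solve (3.4). For each $v\in W_{n-1}$, put $q=x+E(v)-v$ and test whether $q\in C$ and $q=P_C(q+v-Fq)$. These conditions say that $v\in Aq$. If they hold, then $(q,v)$ satisfies (3.1) with $d_n=0$.

If all tests fail, then $w^*\notin W_{n-1}$. Starting from $w^0=0$, compute $w^{l+1}\in Ap^{l+1}$ with

$$\|p^{l+1}+w^{l+1}-x-E(w^l)\|\le2^{-l}.$$

Since $I-J$ is nonexpansive, $\|w^{l+1}-w^*\|\le\varepsilon\|w^l-w^*\|+2^{-l}$. Thus $w^l\to w^*$. The error $p^l+w^l-x-E(w^l)$ tends to $0$, while $\operatorname{dist}(w^l,W_{n-1})$ has a positive limit. Hence (3.1) holds for some $l$. ∎

By an *algorithm* we mean a deterministic rule that chooses its evaluation points and its iterates from the values returned so far. No linearity, continuity or stability is required of the rule.

**Corollary 3.7.** *Let $T$ be as in Theorem 3.4 or Theorem 3.6. Run any algorithm for nonexpansive mappings of $H$ with the answers $y_n$, or any algorithm for nonexpansive self-mappings of $C$ with the answers $P_Cy_n$. The resulting run is an exact run of that algorithm on a nonexpansive mapping whose fixed point set is $Fix(T)$. Every conclusion valid for all such runs therefore holds.*

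*Proof.* Take the mapping $S$, or $P_CS$, belonging to the run. By induction, the algorithm applied to this mapping chooses the same points and receives the same values. ∎

Algorithms involving several mappings are covered by keeping one memory for each mapping. As an illustration we return to (1.3). The convergence argument is the standard one for Halpern iterations of averaged mappings (cf. [22]).

**Corollary 3.8.** *Let $T$ be as in Theorem 3.4 or Theorem 3.6, with $Fix(T)\neq\emptyset$. Let $\alpha_n,\beta_n\ge0$ satisfy $\alpha_n+\beta_n<1$, $\alpha_n\to0$, $\beta_n\to0$ and $\sum\alpha_n=\infty$. For any $x_1\in H$, let*

$$x_{n+1}=\beta_nx_n+(1-\alpha_n-\beta_n)y_n,$$

*where $y_n$ is the answer at $x_n$. Then $(x_n)$ converges strongly to the minimum-norm fixed point $z$ of $T$, whether or not $0\in C$.*

*Proof.* Write $x_{n+1}=(1-\alpha_n)v_n$, where $v_n=(1-\theta_n)x_n+\theta_nSx_n$ and $\theta_n=1-\beta_n/(1-\alpha_n)\to1$. By (3.5) and convexity,

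$$\|v_n-z\|^2\le\|x_n-z\|^2-\tfrac45\theta_n\|w_n\|^2.$$

Hence $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|z\|\}$, and $(x_n)$ is bounded. For large $n$,

$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+R_n,\qquad R_n=2\alpha_n\langle z,z-x_{n+1}\rangle-\tfrac12\|w_n\|^2.$$

Fix $\delta>0$, and suppose that $R_n>\alpha_n\delta$ along a subsequence. Along it, $w_n\to0$, $x_{n+1}-x_n\to0$ and $\langle z,z-x_{n+1}\rangle>\delta/2$. A weak cluster point $\hat x$ of this subsequence lies in $Fix(S)$ by Lemma 2.2, and $\langle z,z-\hat x\rangle\ge\delta/2$. This contradicts $z=P_{Fix(S)}0$.

So $R_n\le\alpha_n\delta$ eventually, and Lemma 2.2 gives $\limsup\|x_n-z\|^2\le\delta$. ∎

**Remark 3.9.** Under the hypotheses of Theorem 3.4, residual rates transfer as well. For example, let $x_1\in C$ and $x_{n+1}=(x_1+nP_Cy_n)/(n+1)$. Lieder's estimate [23] reads $\|x_n-P_CSx_n\|\le2\|x_1-z\|/n$ for $z\in Fix(T)$. It yields

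$$\|x_n-Tx_n\|\le\frac{3\|x_1-z\|}{\lambda n}.$$

For this particular task, specially designed methods avoid the logarithmic cost; see [9] for $C=H$. The contribution here is that one procedure serves all algorithms.

**Remark 3.10.** The procedure stores $O(n)$ vectors and assumes exact arithmetic. The bound (3.7) counts only evaluations and projections. Since $S$ depends on the run, a theorem that holds only almost surely for a mapping fixed in advance does not transfer automatically.

## 4. A Lower Bound for the Number of Evaluations

When $C=H$, the answers in Theorem 3.4 have the extragradient form

$$y_n=x_n-\lambda(p_n-Tp_n)\quad\text{for some }p_n\text{ with }\|p_n-x_n\|\le K\|x_n-Tx_n\|. \tag{4.1}$$

One may take $K=2\lambda$, since $\|p_n-x_n\|\le(1+\varepsilon)\|w_n\|$. The answers also satisfy

$$\|y_m-y_n\|\le\|x_m-x_n\|\quad\text{for all }m,n. \tag{4.2}$$

These two properties force the logarithm. In the next theorem the procedure may evaluate $T$ anywhere, may use unlimited memory and arithmetic, and need not exhibit $p_n$.

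**Theorem 4.1.** *Let $L>1$ and $\lambda,K>0$. There are $c>0$ and $N_0$ with the following property. Suppose a deterministic procedure, accessing $T$ only by evaluations, satisfies (4.1) and (4.2) for all sequences of calls and all $L$-Lipschitz pseudocontractions $T:\mathbb R^4\to\mathbb R^4$ with a unique fixed point. Then for every $N\ge N_0$ there are such a mapping $T$ and $2N+1$ calls on which it makes at least $cN\log N$ evaluations.*

We use a resisting oracle in the sense of [24]. Finite data that are monotone and Lipschitz need not extend to a mapping with both properties [25]. We therefore construct the hard mappings on the whole space. Points of $\mathbb R^4$ are written $\xi=(u,t,s,z)$.

**Lemma 4.2.** *There is an absolute constant $\Lambda_0$ with the following property. Given an integer $M\ge2$ and $\sigma>0$, there is $\rho\in(0,1)$ such that, with $D=\operatorname{diag}(1,\rho,\rho,\rho)$, each family $b=(b_1,\dots,b_M)$ of $\frac18$-Lipschitz functions $\mathbb R\to[1,2]$ determines a mapping $\Phi_b:\mathbb R^4\to\mathbb R^4$ satisfying:*

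1. *$x\mapsto D\Phi_b(Dx)$ is strongly monotone and $\Lambda_0$-Lipschitz.*
2. *$\Phi_b(u,t,s,z)$ depends on $b$ only through at most two values $b_i(u)$, whose indices are determined by $(s,z)$.*
3. *If $|u|\le1$, $t\in[1,2]$, $i\in\{1,\dots,M\}$, $v=b_i(u)$ and $\|r\|\le\rho$, then*
$$\|\Phi_b((u,t,0,0)+r)-(u+t,\,-u,\,-ut-t^2,\,0)\|\le\sigma,$$
$$\|\Phi_b((u,0,1,i)+r)-(u+v,\,2v,\,v^2-10i^2,\,10i)\|\le\sigma.$$
4. *For such $t$ and $i$, $\|D\Phi_b(\xi)\|\le3$ at $\xi=(0,t,0,0)$ and at $\xi=(0,0,1,i)$.*

*Proof.* For $\omega=(u,t,s)$ with $0\le s\le1$ and for $v\in[1,2]$, put

$$U(\omega,v)=\big(u+(1+s)t+s^2v,\ \ -(1-s)u+2s(t+sv),\ \ -ut+s^2v^2-t^2\big).$$

Along a Lipschitz path of $(\omega,v)$, write $e=\dot t+v\dot s$. Differentiation gives, almost everywhere,

$$\langle\dot U,\dot\omega\rangle=\dot u^2+2s\dot ue+2se^2+s^2\dot v(\dot u+2e).$$

The first three terms add up to at least $\frac13(\dot u^2+se^2)$. Moreover,

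$$s^2|\dot v\dot u|\le\tfrac16\dot u^2+\tfrac32s^2\dot v^2,\qquad2s^2|\dot ve|\le\tfrac13se^2+3s^2\dot v^2.$$

Therefore

$$\langle\dot U,\dot\omega\rangle\ge\tfrac16\dot u^2-5s^2\dot v^2. \tag{4.3}$$

Consider the closed convex set $\Omega=\{\xi:0\le s\le1,\ s\le z\le Ms\}$. Let $b(u,\zeta)$, for $1\le\zeta\le M$, be the piecewise affine interpolation in $\zeta$ of the values $b(u,i)=b_i(u)$. On $\Omega$ substitute

$$\zeta=z/s,\qquad v=b(u,\zeta).$$

The field $U$ depends on $v$ only through $sv$. This product, taken to be $0$ at $s=0$, is Lipschitz on $\Omega$. Where $s>0$ we have $\dot v^2\le\frac1{32}\dot u^2+2\dot\zeta^2$, so (4.3) gives

$$\langle\dot U,\dot\omega\rangle\ge-10s^2\dot\zeta^2. \tag{4.4}$$

Let $\chi(u,t)\in[0,1]$ be $1$-Lipschitz, equal to $1$ on the centered disc of radius $6$, and equal to $0$ outside the disc of radius $7$. Let $\Pi$ be the projection of $\mathbb R^3$ onto the centered ball of radius $3$. Let $K_0$ be twice the maximum of $\|U\|$ over $u^2+t^2\le49$, $s\in[0,1]$, $v\in[1,2]$. On $\Omega$ define

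$$\Phi^0(\xi)=\big(\chi U+K_0(\omega-\Pi\omega),\,0\big)+10\,(0,0,-z^2/s,\,z),$$

with $z^2/s=0$ at $s=0$.

We check that $\langle\dot\Phi^0,\dot\xi\rangle\ge0$ along segments on which $s>0$. The term $K_0(\omega-\Pi\omega)$ contributes a nonnegative amount, which is at least $\frac12K_0\|\dot\omega\|^2$ when $\|\omega\|\ge6$. It therefore absorbs $\dot\chi\langle U,\dot\omega\rangle$. The last term contributes

$$10(\dot z-\zeta\dot s)^2=10s^2\dot\zeta^2,$$

which absorbs $\chi\langle\dot U,\dot\omega\rangle$ by (4.4). By continuity, $\Phi^0$ is monotone on $\Omega$. It has a Lipschitz bound $\Lambda$ depending only on $M$. Its first component is Lipschitz in $u$ with an absolute constant $\Lambda_1$.

For $0<\eta<1$ set

$$\Phi_b(\xi)=\Phi^0(P_\Omega\xi)+\eta\xi+\frac{\Lambda^2}{2\eta}(\xi-P_\Omega\xi).$$

Given $\xi,\xi'$, put $a=P_\Omega\xi-P_\Omega\xi'$ and $d=\xi-\xi'-a$. Then $\langle a,d\rangle\ge0$ and $\|a\|\le\|\xi-\xi'\|$, so

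$$\langle\Phi_b\xi-\Phi_b\xi',\xi-\xi'\rangle\ge-\Lambda\|a\|\|d\|+\eta\|\xi-\xi'\|^2+\frac{\Lambda^2}{2\eta}\|d\|^2\ge\frac\eta2\|\xi-\xi'\|^2.$$

Thus $\Phi_b$ is strongly monotone. It has a Lipschitz bound $\Lambda'$ depending only on $M$ and $\eta$.

The projection $P_\Omega$ acts only on $(s,z)$. This gives assertion 2. It also shows that $D\Phi_b(Dx)$ has Lipschitz constant at most $\Lambda_1+1+2\rho\Lambda'$. So assertion 1 holds with $\Lambda_0=\Lambda_1+2$ when $\rho$ is small.

The two explicit vectors in assertion 3 are exactly $\Phi^0(u,t,0,0)$ and $\Phi^0(u,0,1,i)$. When $u=0$, their first components lie in $[1,2]$. Choosing first $\eta$ and then $\rho$ small enough gives assertions 3 and 4, uniformly in $b$. ∎

*Proof of Theorem 4.1.* Put

$$\gamma=\min\Big\{1,\frac{\lambda}{3K},\frac{\lambda(L-1)}{\Lambda_0}\Big\},\quad\mu=\frac8\gamma,\quad\kappa=\frac1{2\mu},\quad h=\frac1N,\quad M=2N^2+N.$$

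Apply Lemma 4.2 with a small $\sigma\le h$ to be specified below. We use only families $b$ of $\kappa$-Lipschitz functions. For each of them,

$$T_bx=x-\frac\gamma\lambda D\Phi_b(Dx)$$

is an $L$-Lipschitz pseudocontraction with a unique fixed point.

We build $b$ while the procedure runs, starting from $b_i\equiv\frac32$ and never changing a value that has been used. At every moment, the run so far is then the true run for the current $T_b$. If the number of evaluations reaches $N^2$, we freeze $b$ and are done. Assume that this does not happen.

*Step 1: the form of the answers.* Each call will be at $x=D^{-1}\xi$, with $\xi$ as in assertion 4 of Lemma 4.2. Associate with the answer $y$ the vector

$$a=\gamma^{-1}D^{-1}(x-y).$$

By (4.1), $a=\Phi_b(Dp)$ with $\|p-x\|\le3K\gamma/\lambda\le1$. Hence $Dp=\xi+(u,0,0,0)+r$ with $|u|\le1$ and $\|r\|\le\rho$, and assertion 3 describes $a$ up to an error $\sigma$.

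For two calls, (4.2) is equivalent to $\gamma\|D(a-a')\|^2\le2\langle a-a',\xi-\xi'\rangle$. Keeping only the first coordinate on the left gives

$$\gamma(a_1-a_1')^2\le2\langle a-a',\xi-\xi'\rangle. \tag{4.5}$$

*Step 2: the first $N+1$ calls.* Take $\xi^j=(0,t_j,0,0)$, where $t_j=1+jh$ and $0\le j\le N$. Let $a^j$ be the associated vectors and put $u_j=-a^j_2$. These numbers are determined by the answers, and

$$\|a^j-(u_j+t_j,\,-u_j,\,-u_jt_j-t_j^2,\,0)\|\le4\sigma.$$

Consider also a later call with $\xi=(0,0,1,i)$. Let $u$ be as in Step 1 and put $v=b_i(u)$. The main term of $\langle a-a^j,\xi-\xi^j\rangle$ is

$$-(2v+u_j)t_j+(v^2-10i^2+u_jt_j+t_j^2)+10i^2=(v-t_j)^2.$$

All vectors involved are bounded in terms of $N$. We can therefore fix $\sigma$, depending only on $N$ and $\gamma$, so small that (4.5) implies

$$\gamma(u_j-u_{j-1}+h)^2\le-2h(u_j-u_{j-1})+\tfrac14\gamma h^2, \tag{4.6}$$

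$$\gamma(u+v-u_j-t_j)^2\le2(v-t_j)^2+\tfrac14\gamma h^2. \tag{4.7}$$

By (4.6), the ratio $\theta=(u_{j-1}-u_j)/h$ satisfies $\gamma(1-\theta)^2\le2\theta+\gamma/4$. This forces $1/\mu\le\theta\le\mu$. Let $Y:[1,2]\to\mathbb R$ be the piecewise affine function with $Y(t_j)=u_j$. Its slopes lie in $[-\mu,-1/\mu]$.

*Step 3: each later answer solves a scalar equation.* In (4.7), choose $j$ with $|v-t_j|\le h/2$. Then $|u+v-u_j-t_j|\le h/\sqrt\gamma$, and so

$$|u-Y(b_i(u))|\le\frac h{\sqrt\gamma}+\frac h2+\frac{\mu h}2\le\mu h.$$

The function $Y\circ b_i$ is $\frac12$-Lipschitz. Let $u^*$ be its fixed point and put $v^*(b_i)=b_i(u^*)$. Then $|u-u^*|\le2\mu h$ and $|v-v^*(b_i)|\le h$. Since $|a_2-2v|\le\sigma\le h$, we obtain

$$|\tfrac12a_2-v^*(b_i)|\le2h. \tag{4.8}$$

This must hold for every admissible family $b$ consistent with the evaluations made so far.

*Step 4: each later call is expensive.* We make $N$ further calls. For each, choose an index $i$ that has occurred in no earlier call or evaluation, and take $\xi=(0,0,1,i)$. Such an index exists by assertion 2 of Lemma 4.2 and the choice of $M$.

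During the call we maintain numbers $\nu$ and $\ell$ such that $b_i\equiv\nu$ on

$$I=[Y(\nu)-\ell,\,Y(\nu)+\ell],$$

and no value of $b_i$ in the interior of $I$ has been used. Initially $\nu=\frac32$ and $\ell=1$. Define

$$b_i^+=b_i+\kappa\min\{\ell/2,\operatorname{dist}(\cdot,\mathbb R\setminus I)\},\qquad\nu^+=\nu+\kappa\ell/2.$$

The function $b_i^+$ is $\kappa$-Lipschitz, agrees with all values used, and equals $\nu^+$ on the middle half of $I$. The bounds on the slopes of $Y$ give

$$\kappa^2\ell\le|Y(\nu^+)-Y(\nu)|\le\ell/4.$$

In particular, $v^*(b_i)=\nu$ and $v^*(b_i^+)=\nu^+$.

Suppose the procedure requests an evaluation at a point with first coordinate $u$. At least one of $Y(\nu)$ and $Y(\nu^+)$ is at distance at least $\kappa^2\ell/2$ from $u$.- If $Y(\nu)$ is, we keep $(b_i,\nu)$.
- Otherwise we replace $(b_i,\nu)$ by $(b_i^+,\nu^+)$.

We then replace $\ell$ by $\kappa^2\ell/2$ and return the value of the current $T_b$. The new interval lies in the middle half of the old one, and $u$ is not in its interior. The stated properties therefore persist. The total increase of $b_i$ is at most $\kappa$, so all values stay in $[1,2]$.

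Suppose the procedure answers after $m$ evaluations in this call. Both $b_i$ and $b_i^+$ are consistent with the run, so (4.8) holds for both with the same $a_2$. Hence

$$\frac\kappa2\Big(\frac{\kappa^2}2\Big)^m=\nu^+-\nu\le\frac4N,\qquad\text{so}\qquad m\ge\frac{\log(\kappa N/8)}{\log(2/\kappa^2)}.$$

Summing over the $N$ calls proves the theorem. ∎

**Remark 4.3.** Fix $L>1$ and $\lambda\le1/(4(1+L))$, and let $K\ge2\lambda$. By Theorems 3.4 and 4.1, the deterministic worst-case cost of $n$ answers satisfying (4.1) and (4.2) in $\mathbb R^4$ has exact order $n\log n$. The lower bound uses (4.1). We do not know whether answers of another form can give a nonexpansive mapping with the same fixed points and a comparable residual at a bounded cost per call.
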